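# A Short Proof of Compositionality for Weak Simulations of Succinct Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. model shared-variable concurrent programs as succinct automata. Their main theorem says that weak simulations are preserved under parallel composition, provided that the concrete automata are compatible, the abstract automata are compatible, and the relational invariants satisfy a noninterference condition. We give a short, self-contained proof under exactly these hypotheses, for any finite number of components. It rests on one elementary lemma, applied first to a concrete step and then to the abstract steps that match it. The same lemma gives compositionality of noninterfering weak invariants of compatible automata. We also show, for two components, that no weaker condition on the relational invariants alone can replace noninterference.

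## 1 Introduction

A thread that refines its specification in isolation may cease to do so when other threads write to shared variables. Rely-guarantee reasoning [3] deals with this by recording the interference that each thread tolerates. In the succinct automata of Zhang, Zhao, Sanán, Liu, Tiu, Lin and Sun [10], this interference appears as environment transitions. The central result on these automata, Theorem 4 of [10], allows refinement to be checked one thread at a time. Under compatibility and noninterference, the product of the local weak simulations is a weak simulation between the parallel compositions.

In this paper, we prove that theorem from the definitions. Unfolding its statement gives four cases for component transitions, since either thread may move and the move may be silent or visible. Each case carries three obligations about transitions. The idle concrete thread must accept the move, the idle abstract thread must accept the matching moves, and the location invariants of the abstract composition must not block those moves. All of these are instances of one fact: *from a state satisfying the location invariants, any sequence of steps of one component can be executed in the composition, and the other components see it as equally many environment steps.* Once this fact is stated for arbitrary words of actions, one case remains, and it takes a few lines.

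We present three results. The first is the proof just described, for $n\ge 2$ components (Lemma 1 and Theorem 1). The second derives from the same lemma the other compositionality theorem of [10], which concerns noninterfering weak invariants of compatible automata (Theorem 2). The third identifies the pairs of relational invariants for which the two-component simulation rule is always sound (Theorem 3). The proof of Theorem 1 uses neither of the other theorems and no cited result.

## 2 Related Work

Treating a step of one thread as an environment step of the others is the basic idea of Jones [3]. Aczel's trace model makes it the definition of parallel composition, and Hayes et al. [2] develop that model algebraically. Lemma 1 is an operational form of this idea. We now discuss the work closest to our two compositionality proofs.

*Simulations.* The definition of weak simulation used here, the product relation, and the observation that the environment clause is what makes composition work all come from [10]. They build on Milner's weak simulations [5] and on RGSim of Liang, Feng and Fu [4]. The soundness proof of the parallel rule of RGSim is the closest earlier argument, and our strategy comes from it: the moving thread supplies the matching steps, and the environment clause takes care of the idle thread. Related rules have since been proved for other models [7,8,9]. These results concern different simulation relations. RGSim, for instance, has additional clauses for termination and aborts, but has no location invariants that could block a matching step.

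The arXiv text of [10] states its Theorem 4 without proof, and we know of no published proof of that statement. We therefore cannot offer a line-by-line comparison. The simplification we claim is over the case analysis that results from applying the strategy of [4] directly to succinct automata. It lies in the organization of the argument, and we do not claim a new rely-guarantee principle.

*Safety Verification.* Noninterference conditions go back to Owicki and Gries [6]. Our proof of Theorem 2 is the usual rely-guarantee argument by a first violation (see [1]), with Lemma 1 supplying the projection of runs.

## 3 Succinct Automata

We recall the model of [10], in a notation that separates what a thread owns from what it shares.

### 3.1 Syntax and Semantics

**Definition 1.** *A succinct automaton $SA=(Q,q_0,V,Init,Inv,Env,\Sigma,Edge)$ consists of*

- *a finite set $Q$ of locations, with initial location $q_0$;*
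- *a finite set $V$ of variables over a possibly infinite domain, partitioned into global variables $V_G$ and local variables $V_L$;*
- *a predicate $Init$ over $V$ and, for each $q\in Q$, a predicate $Inv(q)$ over $V$ and a binary relation $Env(q)$ on valuations of $V_G$;*
- *a finite set $\Sigma$ of actions, containing the silent action $\tau$;*
- *a finite set $Edge$ of edges $(q,\sigma,\mu,q')$, where $\sigma\in\Sigma$ and $\mu$ is a guarded assignment to $V$.*

A *state* is a location $q$ together with a valuation of $V$. We write it as $(\ell,g)$, where $g$ is the valuation of $V_G$ and the *private part* $\ell$ consists of $q$ and the valuation of $V_L$. Predicates are evaluated on a state through its valuation. The state is *legal* if it satisfies $Inv(q)$. It is *initial* if $q=q_0$ and it satisfies $Init$.

There are two kinds of transitions, and *both ends of every transition are required to be legal*. Subject to this requirement:

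- a *component transition* $s\xrightarrow{\sigma}t$ exists iff some edge labelled $\sigma$ leads from the location of $s$ to that of $t$, and its guarded assignment takes the valuation of $s$ to that of $t$;
- an *environment transition* $(\ell,g)\xrightarrow{env}(\ell,g')$ exists iff $(g,g')\in Env(q)$, where $q$ is the location in $\ell$.

For a word $w$ of labels, $s\xrightarrow{w}t$ denotes a sequence of transitions spelling $w$. If $w$ is empty, it means $s=t$. We write $\xrightarrow{env^*}$ for zero or more environment transitions. A *run* is a finite or infinite sequence of transitions, possibly empty, from an initial state.

### 3.2 Parallel Composition

Let $SA_1,\dots,SA_n$ have the same global variables and pairwise disjoint local variables. A *joint state* is a tuple $s=(\ell_1,\dots,\ell_n,g)$, and its $i$-th *view* is the state $s_i=(\ell_i,g)$ of $SA_i$.

For a state $u=(\ell',g')$ of $SA_i$, let $s[u]$ be the joint state obtained from $s$ by replacing $\ell_i$ with $\ell'$ and $g$ with $g'$. For $j\ne i$ and any further state $u'$ of $SA_i$, we have

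$$s[u]_i=u,\qquad s[u]_j=(\ell_j,g'),\qquad s[s_i]=s,\qquad s[u][u']=s[u'].$$

**Definition 2.** *$SA_1,\dots,SA_n$ are compatible if, for all $i\neq j$ and all joint states $s$ with $s_j$ legal, every component transition $s_i\xrightarrow{\sigma}u$ of $SA_i$ satisfies $s_j\xrightarrow{env}s[u]_j$.*

**Definition 3.** *The parallel composition $SA_1\|\cdots\|SA_n$ has locations $Q_1\times\dots\times Q_n$ and starts at the tuple of initial locations. Its variables and actions are those of all the components. Its initial predicate is $\bigwedge_i Init_i$. At $(q_1,\dots,q_n)$, its invariant is $\bigwedge_i Inv_i(q_i)$ and its environment relation is $\bigcap_i Env_i(q_i)$. Its edges execute one edge of one component and leave the private parts of the other components unchanged.*

For $n=2$, these are Definitions 2 and 3 of [10]. We have made explicit the convention, implicit there, that a local variable belongs to one component and is unchanged by the edges of the other.

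The states of the composition are the joint states, and a joint state is legal iff all its views are. Definition 3 thus gives the following transitions.

- **(P1)** $s\xrightarrow{env}t$ iff $s_i\xrightarrow{env}t_i$ for every $i$.
- **(P2)** $s\xrightarrow{\sigma}t$ iff $s$ and $t$ are legal and $t=s[u]$ for some $i$ and some transition $s_i\xrightarrow{\sigma}u$ of $SA_i$.

We need only one lemma.

**Lemma 1.** *Let $SA_1,\dots,SA_n$ be compatible and let $s$ be a legal joint state. If $s_i\xrightarrow{w}u$ in $SA_i$, where $w$ is a word of $k\ge0$ actions from $\Sigma_i$, then*

$$s\xrightarrow{w}s[u]\qquad\text{and}\qquad s_j\xrightarrow{env^k}s[u]_j\quad\text{for all } j\neq i.$$

*Proof.* The case $k=0$ is trivial. For $k=1$, the second claim is compatibility. Every view of $s[u]$ is then the target of a transition, so $s[u]$ is legal and (P2) gives the first claim. Since $s[u]$ is again legal and $s[u][u']=s[u']$, longer words follow letter by letter. ∎

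## 4 Compositional Reasoning for Succinct Automata

### 4.1 Simulations of Succinct Automata

Hats mark abstract automata and their states. A *precondition* $\kappa$ and a *relational invariant* $\iota$ are predicates on pairs consisting of a concrete and an abstract valuation. The words that may match an action are given by $W(\tau)=\tau^*$ and $W(\sigma)=\tau^*\sigma\tau^*$ for $\sigma\ne\tau$.

**Definition 4.** *A relation $\theta$ between the states of $SA$ and $\widehat{SA}$ is a weak simulation w.r.t. $\kappa$ and $\iota$, written $SA\preceq_\theta^{(\kappa,\iota)}\widehat{SA}$, if*

- **(S1)** *$\theta$ contains every pair of states at the initial locations that satisfies $\kappa$,*

*and the following hold for every $(s,\hat s)\in\theta$:*

- **(S2)** *$s$ and $\hat s$ are legal, and $\iota(s,\hat s)$ holds;*
- **(S3)** *if $s\xrightarrow{env}t$, $\hat s\xrightarrow{env^*}\hat t$ and $\iota(t,\hat t)$, then $(t,\hat t)\in\theta$;*
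- **(S4)** *if $s\xrightarrow{\sigma}t$, then $\hat s\xrightarrow{w}\hat t$ and $(t,\hat t)\in\theta$ for some $w\in W(\sigma)$ and some $\hat t$.*

This is Definition 6 of [10]. Condition (S3) is its Condition 2.a, and (S4) combines its Conditions 2.b and 2.c.

The *product* $\theta_1\otimes\dots\otimes\theta_n$ relates joint states $s$ and $\hat s$ iff $(s_i,\hat s_i)\in\theta_i$ for every $i$. We call $\iota_1,\dots,\iota_n$ *noninterfering* if, for all $i\ne j$, all joint states $s,\hat s$, and all states $u$ of $SA_i$ and $\hat u$ of $\widehat{SA}_i$,

$$\iota_i(s_i,\hat s_i)\wedge\iota_j(s_j,\hat s_j)\wedge\iota_i(u,\hat u)\ \Longrightarrow\ \iota_j(s[u]_j,\hat s[\hat u]_j).\tag{N}$$

For $n=2$, this is the condition $noninterfere(\iota_1,\iota_2)$ of [10], with $u$ and $\hat u$ carrying the primed variables. The case $n=2$ of the next theorem is therefore Theorem 4 of [10].

**Theorem 1.** *Let $SA_1,\dots,SA_n$ be compatible, let $\widehat{SA}_1,\dots,\widehat{SA}_n$ be compatible, and let $\iota_1,\dots,\iota_n$ be noninterfering. If $SA_i\preceq_{\theta_i}^{(\kappa_i,\iota_i)}\widehat{SA}_i$ for every $i$, then*

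$$SA_1\|\cdots\|SA_n\ \preceq_{\theta}^{(\kappa,\iota)}\ \widehat{SA}_1\|\cdots\|\widehat{SA}_n,$$

*where $\theta=\theta_1\otimes\dots\otimes\theta_n$, $\kappa=\bigwedge_i\kappa_i$ and $\iota=\bigwedge_i\iota_i$.*

*Proof.* Conditions (S1)–(S3) hold view by view. Their premises pass to every view, by (P1) in the case of (S3), and their conclusions are conjunctions over the views.

For (S4), let $(s,\hat s)\in\theta$, so that $s$ and $\hat s$ are legal, and let $s\xrightarrow{\sigma}t$. By (P2), $t=s[u]$ for some transition $s_i\xrightarrow{\sigma}u$. Condition (S4) for $\theta_i$ gives $\hat s_i\xrightarrow{w}\hat u$ with $w\in W(\sigma)$ and $(u,\hat u)\in\theta_i$. Put $\hat t=\hat s[\hat u]$. Then $(t_i,\hat t_i)\in\theta_i$, and $\hat s\xrightarrow{w}\hat t$ by Lemma 1. For every $j\neq i$, we have

$$s_j\xrightarrow{env}t_j,\qquad \hat s_j\xrightarrow{env^*}\hat t_j,\qquad \iota_j(t_j,\hat t_j).$$

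The first two facts are Lemma 1 for $\sigma$ and for $w$. The third is (N), whose premises hold by (S2) for $\theta_i$ and $\theta_j$. Now (S3) for $\theta_j$ gives $(t_j,\hat t_j)\in\theta_j$. Hence $(t,\hat t)\in\theta$. ∎

*Example 1.* We illustrate the use of Lemma 1 on the abstract side. Each level has one global variable, $x$ or $\hat x$, and no local variables. All location invariants are true.

- $SA_1$ has one edge $q_0\xrightarrow{c}q_1$, which leaves $x$ unchanged. Its environment relations are empty.
- $\widehat{SA}_1$ has edges $p_0\xrightarrow{\tau}p_1\xrightarrow{c}p_2$, which set $\hat x$ to $1$ and then to $0$. Its environment relations are empty.
- $SA_2$ and $\widehat{SA}_2$ each have one location, no edges and an unrestricted environment.

Let every $\kappa_i$ and $\iota_i$ be $x=0\wedge\hat x=0$. At these values, let $\theta_1$ relate $q_0$ to $p_0$ and $q_1$ to $p_2$, and let $\theta_2$ relate the two idle automata. Theorem 1 applies. Note that $\iota_2$ is false halfway through the matching word $\tau c$. The proof is unaffected, because it invokes (N) and (S3) only at the end of the word.

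Legality, in contrast, is needed at every step. If we change the location invariant of $\widehat{SA}_2$ to $\hat x=0$, all hypotheses other than abstract compatibility still hold. The abstract composition can then no longer take its $\tau$ step, and $c$ has no match.

### 4.2 Safety Verification of Succinct Automata

A transition from $s$ to $t$ *preserves* a predicate $\lambda$ if $\lambda(s)$ implies $\lambda(t)$.

**Definition 5.** *A weak invariant of $SA$ is a predicate that holds throughout every run whose environment transitions preserve it.*

In analogy with (N), predicates $\lambda_1,\dots,\lambda_n$ are *noninterfering* if $\lambda_i(s_i)\wedge\lambda_j(s_j)\wedge\lambda_i(u)$ implies $\lambda_j(s[u]_j)$ for all $i\ne j$, all joint states $s$ and all states $u$ of $SA_i$. The case $n=2$ of the next theorem is Theorem 1 of [10].

**Theorem 2.** *Let $SA_1,\dots,SA_n$ be compatible, let $\lambda_i$ be a weak invariant of $SA_i$ for every $i$, and let $\lambda_1,\dots,\lambda_n$ be noninterfering. Then $\lambda=\bigwedge_i\lambda_i$ is a weak invariant of $SA_1\|\cdots\|SA_n$.*

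*Proof.* Take a run whose environment transitions preserve $\lambda$. Its initial state satisfies $\lambda$, because each view of that state is a run of length zero. Suppose that $t$ is the first state violating $\lambda$. The step from its predecessor $s$ cannot be an environment transition, so $t=s[u]$ for some $s_i\xrightarrow{\sigma}u$.

By (P1), (P2) and Lemma 1, the $i$-th views of the states up to $t$ form a run of $SA_i$ that ends with this component transition. Each environment transition of that run ends in a view of a state before $t$, and so preserves $\lambda_i$. Hence $\lambda_i(u)$ holds. Noninterference gives $\lambda_j(t_j)$ for all $j\ne i$, so $t$ satisfies $\lambda$, a contradiction. ∎

### 4.3 The Noninterference Condition

Condition (N) depends only on the relational invariants and the sets of variables. For two components, we show that it is the weakest such condition under which the rule is sound, and we describe it explicitly. We write $x$ for a pair of concrete and abstract global valuations, and $y_i$ for a pair of concrete and abstract local valuations of component $i$.

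**Theorem 3.** *For $n=2$ and fixed sets of variables, the following are equivalent.*

1. *$\iota_1$ and $\iota_2$ are noninterfering.*
2. *The conclusion of Theorem 1 holds for all automata, preconditions and relations that satisfy its other hypotheses.*
3. *Either $\iota_1\wedge\iota_2$ is unsatisfiable, or there are relations $\gamma,\rho_1,\rho_2$ such that $\iota_i(x,y_i)\Leftrightarrow\gamma(x)\wedge\rho_i(y_i)$ for $i=1,2$.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and substitution into (N) gives $3\Rightarrow1$.

For $2\Rightarrow1$, suppose that (N) fails. By symmetry, we may assume that $\iota_1(x,y_1)$, $\iota_2(x,y_2)$ and $\iota_1(x',y_1')$ hold, but $\iota_2(x',y_2)$ does not. We build automata whose location invariants are all true.

Give each of $SA_1$ and $\widehat{SA}_1$ empty environment relations and a single edge, labelled $c\neq\tau$, from its initial location to a second location. The two edges assign the values $(x',y_1')$. Let $\kappa_1$ hold only at $(x,y_1)$, and let $\theta_1$ consist of that pair at the initial locations and its successor pair. Give each of $SA_2$ and $\widehat{SA}_2$ one location, no edges and an unrestricted environment, and let $\iota_2$ define both $\kappa_2$ and $\theta_2$. The automata are compatible, and both $\theta_i$ are weak simulations. However, the concrete $c$ step from the related pair $(x,y_1,y_2)$ has only one possible match, and the resulting pair violates $\iota_2$.

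For $1\Rightarrow3$, we first apply (N) in both directions with the local valuations unchanged. This shows that

$$\iota_1(x,y_1)\wedge\iota_2(x,y_2)\ \text{ for some }x\quad\Longrightarrow\quad\iota_1(\cdot,y_1)=\iota_2(\cdot,y_2).\tag{$*$}$$

Suppose that $(x^0,y_1^0,y_2^0)$ satisfies $\iota_1\wedge\iota_2$, and put $\gamma=\iota_1(\cdot,y_1^0)=\iota_2(\cdot,y_2^0)$. Whenever $\iota_1(x,y_1)$ holds, (N) applied from $(x^0,y_1^0,y_2^0)$ gives $\iota_2(x,y_2^0)$, so $\iota_1(\cdot,y_1)=\gamma$ by $(*)$. Thus $\iota_1$ has the required form, with $\rho_1(y_1)=\exists x.\,\iota_1(x,y_1)$. The argument for $\iota_2$ is symmetric. ∎

## 5 Conclusions

Under compatibility and noninterference, the parallel rules for weak simulations and weak invariants of succinct automata both follow from one lemma about executing the steps of a component inside the composition. For simulations, two applications of the lemma and one of noninterference supply exactly the three premises of the environment clause. The argument is the same for silent and visible actions, and for any finite number of components.
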